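# A short convergence proof for the derivative-free SCG-type projection method for Lipschitz monotone equations with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the convergence theorems of Ou and Li for their scaled conjugate gradient (SCG) projection method. The problem is assumed solvable, and the mapping is assumed monotone and Lipschitz continuous on a set containing the feasible set and all points at which it is evaluated. The SCG matrix factors through a shear, and every short trial step passes the line search. These two facts give a single inequality, from which global convergence follows by summation. Under a local error bound, the same inequality gives Q-linear convergence of the distances to the solution set and R-linear convergence of the iterates.

**Keywords** Monotone equations · Projection method · Memoryless BFGS matrix · Fejér monotonicity · Error bound

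**Mathematics Subject Classification** 90C30 · 65K05 · 65H10

## 1 Introduction

This note concerns the constrained system

$$F(x)=0,\quad x\in X, \tag{1.1}$$

where $X\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F$ is monotone on a set $D\supseteq X$:

$$(F(x)-F(y))^T(x-y)\ge 0,\quad \forall x,y\in D. \tag{1.2}$$

We write $X^*$ for the solution set, $F_k$ for $F(x_k)$, and $\|\cdot\|$ for the Euclidean norm and its operator norm. The projection onto $X$, which is nonexpansive, is denoted by $P_X$.

Solodov and Svaiter [2] solved monotone equations by projecting each iterate onto a hyperplane that separates it from the solutions. Zhang and Zhou [3] combined this step with spectral gradient directions, and Yu et al. [4] added convex constraints. Andrei's SCG direction [5] was brought into this setting by Wang and Guan [6] and, with a new line search, by Ou and Li [1]. For solvable problems with Lipschitz continuous $F$, Ou and Li established global convergence [1, Theorem 3.4]. They also obtained linear rates under a local error bound or strong monotonicity [1, Theorems 3.6 and 3.8].

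General frameworks for such methods were later given in [7, 8, 9]. The usual proof, found for instance in [9, 10], first shows that the trial steps tend to zero by summing their fourth powers. A second argument then shows that $\liminf\|F_k\|=0$. In [1, 9], the rates require a third argument.

A more direct plan is to show that the squared distance to a solution drops by a fixed multiple of the squared residual. This plan is classical for variational inequalities; see Solodov and Tseng [11]. The closest recent use known to us is by Kimiaei, Shabani and Breuß [12]. For their subspace methods, they combine a Fejér estimate with a lower bound on the projection step. Under a local error bound, they obtain linear rates for both distances and iterates.

We carry out this plan for the method of [1], under the hypotheses of [1], using two short lemmas and one matrix identity. The identity is the product form of the BFGS update, due to Brodlie, Gourlay and Greenstadt [13]. The useful point is that, with the SCG scaling, its factor is a multiple of a shear and is inverted by changing a sign. We then measure every quantity in the line search against the length of the trial step. As a result, no upper bound on the directions, stepsizes or trial points is needed.

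Section 2 recalls the method and proves the identity. Section 3 proves the three theorems, Section 4 compares the argument with earlier ones, and Section 5 concludes.

## 2 The method

Fix $t,\sigma,\beta>0$, $\rho\in(0,1)$, $\lambda_{\min}\in(0,1]$ and weights $\lambda_k\in[\lambda_{\min},1]$. For vectors $s,w$ with $w^Ts>0$, put

$$\theta=\frac{\|s\|^2}{w^Ts},\qquad Q(s,w)=\theta I-\theta\,\frac{ws^T+sw^T}{w^Ts}+\Big(1+\theta\,\frac{\|w\|^2}{w^Ts}\Big)\frac{ss^T}{w^Ts}. \tag{2.1}$$

The search directions of [1] are $d_0=-F_0$ and, for $k\ge1$,

$$d_k=-Q(s,w)F_k,\qquad s=x_k-x_{k-1},\qquad w=F_k-F_{k-1}+ts. \tag{2.2}$$

A trial point $z=x_k+\alpha d_k$ is accepted if

$$-F(z)^Td_k\ge\sigma\alpha\,\gamma_k(z)\|d_k\|^2,\qquad \gamma_k(z)=\lambda_k+(1-\lambda_k)\|F(z)\|. \tag{2.3}$$

**Algorithm 2.1** (Ou and Li [1])

**Step 0** Choose $x_0$ and a tolerance $\epsilon\ge0$, and let $k=0$.

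**Step 1** Stop if $\|F_k\|\le\epsilon$.

**Step 2** Form $d_k$ as above.

**Step 3** Let $\alpha_k$ be the first of $\beta,\beta\rho,\beta\rho^2,\dots$ that satisfies (2.3), and put $z_k=x_k+\alpha_kd_k$.

**Step 4** Stop if $\|F(z_k)\|\le\epsilon$. Otherwise put

$$x_{k+1}=P_X[x_k-\delta_ke_k],\qquad e_k=\frac{F(z_k)}{\|F(z_k)\|},\qquad \delta_k=e_k^T(x_k-z_k). \tag{2.4}$$

**Step 5** Increase $k$ by one and return to Step 1.

*Remark 2.1* Trial points can leave $X$. We therefore require that $D$ contain $x_0$ and all trial points, which is automatic if $D=\mathbb R^n$. The hypotheses in [1] are written on $X$, but the proofs there apply them at trial points too. Taking $D=X$ covers the literal reading, in which $F$ is defined only on $X$ and the trial points must stay there.

Some such requirement is necessary. Let $X=[-1,1]$, with $F(x)=x$ on $X$ and $F(x)=\operatorname{sign}(x)(2-|x|)$ outside $X$. With $x_0=1$, $\beta=6$, $\sigma=1/6$ and $t=1/2$, the first trial point is always accepted. This gives $z_k=-5,3,-3,3,\dots$ and $x_k=(-1)^k$.

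**Lemma 2.1** *Let $w^Ts>0$, and put $u=s/\|s\|$ and $v=\theta w/\|s\|-u$. Then $u^Tv=0$ and*

$$Q(s,w)=T^TT,\qquad T=\theta^{1/2}(I-vu^T),\qquad T^{-1}=\theta^{-1/2}(I+vu^T).$$

*Proof* Since $\theta w^Ts=\|s\|^2$, we have $u^Tv=0$. Hence $(vu^T)^2=0$, which gives the formula for $T^{-1}$. Moreover,

$$\frac{ws^T}{w^Ts}=(u+v)u^T,\qquad \frac{ss^T}{w^Ts}=\theta uu^T,\qquad \theta\,\frac{\|w\|^2}{w^Ts}=\|u+v\|^2=1+\|v\|^2.$$

Substitution in (2.1) gives

$$\theta^{-1}Q(s,w)=I-vu^T-uv^T+\|v\|^2uu^T=(I-vu^T)^T(I-vu^T).\qquad\square$$

## 3 Convergence analysis

We take $\epsilon=0$, since a positive tolerance only truncates the run. Besides the standing condition (1.2), we use the following assumptions.

**A1** $X^*\neq\emptyset$.

**A2** There is $L>0$ such that $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in D$.

**Lemma 3.1** *Assume A2 and put $K=(2+L/t)^2\max\{L+t,1/t\}\ge1$. If $k=0$ or $x_k\ne x_{k-1}$, then $d_k$ is defined and*

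$$\|F_k\|\le K\|d_k\|,\qquad \|F_k\|\,\|d_k\|\le-KF_k^Td_k. \tag{3.1}$$

*Proof* The case $k=0$ is clear. For $k\ge1$, monotonicity and A2 give

$$t\|s\|^2\le w^Ts\le\|w\|\,\|s\|\le(L+t)\|s\|^2.$$

Thus Lemma 2.1 applies, with $1/(L+t)\le\theta\le1/t$ and $\|v\|\le\|u+v\|=\theta\|w\|/\|s\|\le1+L/t$. It follows that $\|T\|$ and $\|T^{-1}\|$ are at most $\sqrt K$.

Since $d_k=-T^TTF_k$, we get $\|F_k\|\le K\|d_k\|$. Also, $\|F_k\|$ and $\|d_k\|$ are both at most $\sqrt K\,\|TF_k\|$, while $\|TF_k\|^2=-F_k^Td_k$. This gives the second inequality. $\square$

The next lemma describes one iteration. Its constants are

$$M=L\operatorname{dist}(x_0,X^*),\quad C=K\big(L+\sigma(1+2M)\big),\quad B=\max\Big\{\frac K\beta,\frac C\rho\Big\},\quad c=\frac{\sigma\lambda_{\min}}{B(B+L)}.$$

**Lemma 3.2** *Assume A1 and A2. If $0<\|F_k\|\le M$ and (3.1) holds, then Step 3 terminates, $F(z_k)\ne0$, and*

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-c^2\|F_k\|^2,\quad\forall y\in X^*. \tag{3.2}$$

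*Proof* Write $g=\|F_k\|$. Consider a trial point $z=x_k+\alpha d_k$, and let $r=\alpha\|d_k\|>0$. Multiplied by $\alpha$, the test (2.3) reads

$$F(z)^T(x_k-z)\ge\sigma\gamma_k(z)\,r^2. \tag{3.3}$$

By A2 and (3.1),

$$\|F(z)\|\le g+Lr,\qquad F(z)^T(x_k-z)\ge gr/K-Lr^2. \tag{3.4}$$

*Every trial point with $Cr\le g$ is accepted.* Indeed, $C\ge L$ gives $\gamma_k(z)\le1+\|F(z)\|\le1+2M$, and so

$$gr/K-Lr^2\ge(C/K-L)r^2=\sigma(1+2M)r^2\ge\sigma\gamma_k(z)r^2.$$

Hence Step 3 terminates.

Now let $r=\|x_k-z_k\|$. If $\alpha_k=\beta$, then $g\le Kr/\beta$ by (3.1). Otherwise the step of length $r/\rho$ was rejected, so $g<Cr/\rho$. In both cases $g\le Br$, and (3.4) gives $\|F(z_k)\|\le(B+L)r$. Since $\gamma_k\ge\lambda_{\min}$, inequality (3.3) shows that $F(z_k)\ne0$ and

$$\delta_k\ge\frac{\sigma\lambda_{\min}r^2}{(B+L)r}\ge cg. \tag{3.5}$$

The last step is the separation argument of [2]. For $y\in X^*$, monotonicity gives $e_k^T(z_k-y)\ge0$, that is, $e_k^T(x_k-y)\ge\delta_k$. Since $P_X$ is nonexpansive and fixes $y$,

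$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2\delta_ke_k^T(x_k-y)+\delta_k^2\le\|x_k-y\|^2-\delta_k^2.$$

Together with (3.5), this is (3.2). $\square$

We can now prove the main theorem, which contains [1, Theorem 3.4].

**Theorem 3.3** *Assume A1 and A2. Then Algorithm 2.1 is well defined, and every iteration satisfies (3.2). Either the algorithm stops with $F_k=0$, or*

$$\sum_{k=0}^\infty\|F_k\|^2\le c^{-2}\operatorname{dist}(x_0,X^*)^2 \tag{3.6}$$

*and $\{x_k\}$ converges to a solution of (1.1). In the latter case, $\|F_k\|\to0$.*

*Proof* We show by induction that $\operatorname{dist}(x_k,X^*)\le\operatorname{dist}(x_0,X^*)$, and that $x_k\ne x_{k-1}$ if $k\ge1$. Suppose this holds at $k$ and $F_k\ne0$. By A2, $\|F_k\|\le L\operatorname{dist}(x_k,X^*)\le M$, so Lemmas 3.1 and 3.2 apply and give (3.2). Thus $x_{k+1}$ is strictly closer than $x_k$ to every solution, which proves both claims at $k+1$.

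If the run is infinite, summing (3.2) gives (3.6). By (3.2), the sequence is also bounded, so it has a cluster point $x^*$. This point lies in $X$ because $x_k\in X$ for $k\ge1$, and $F(x^*)=0$ by continuity. Now (3.2) with $y=x^*$ shows that $\|x_k-x^*\|$ decreases. A subsequence tends to zero, so the whole sequence does. $\square$

For the rates, we consider an infinite run with limit $x^*$ and add the local error bound of [1].

**A3** For each $y\in X^*$ there is $\nu>0$ such that $\nu\operatorname{dist}(x,X^*)\le\|F(x)\|$ for all $x\in X$ sufficiently close to $y$.

**Theorem 3.4** *Assume A1–A3. Then there is $q\in[0,1)$ such that, for all large $k$,*

$$\operatorname{dist}(x_{k+1},X^*)\le q\operatorname{dist}(x_k,X^*),\qquad \|x_k-x^*\|\le2\operatorname{dist}(x_k,X^*).$$

*Hence the distances converge Q-linearly to zero, and $\{x_k\}$ converges R-linearly to $x^*$.*

*Proof* Let $\nu$ be the constant of A3 at $x^*$. Taking the infimum over $y$ in (3.2), we get, for large $k$,

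$$\operatorname{dist}(x_{k+1},X^*)^2\le\operatorname{dist}(x_k,X^*)^2-c^2\|F_k\|^2\le(1-c^2\nu^2)\operatorname{dist}(x_k,X^*)^2.$$

Since $F_k\neq0$, the distance on the right is positive. Hence $1-c^2\nu^2\ge0$, and we may take $q=\sqrt{1-c^2\nu^2}$.

The second inequality is a standard property of Fejér monotone sequences [14]. For $y\in X^*$, (3.2) gives $\|x^*-y\|\le\|x_k-y\|$, so $\|x_k-x^*\|\le2\|x_k-y\|$. Take the infimum over $y$. $\square$

**Theorem 3.5** *Assume A1 and A2, and suppose that for some $\mu>0$,*

$$(F(x)-F(y))^T(x-y)\ge\mu\|x-y\|^2,\quad\forall x,y\in X.$$

*Then $\|x_{k+1}-x^*\|^2\le(1-c^2\mu^2)\|x_k-x^*\|^2$ for all $k\ge1$. In particular, $\{x_k\}$ converges Q-linearly, and hence R-linearly, to $x^*$.*

*Proof* The Cauchy–Schwarz inequality gives $\|F_k\|\ge\mu\|x_k-x^*\|$. Insert this in (3.2). $\square$

*Remark 3.1* Theorems 3.4 and 3.5 contain Theorems 3.6 and 3.8 of [1]. Theorem 3.4 also answers the question in [1, Remark 3.3] without strong monotonicity or uniqueness of the solution.

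*Remark 3.2* The constant $c$ depends only on $L$, $\operatorname{dist}(x_0,X^*)$ and the parameters, and not on $n$. For $\epsilon>0$, summing (3.2) shows that at most $\operatorname{dist}(x_0,X^*)^2/(c\epsilon)^2$ iterations are completed. The proofs also remain valid if Step 3 starts from any $\beta_k\ge\beta$, even when $\{\beta_k\}$ is unbounded.

## 4 Comparison with earlier proofs

Section 3 uses no lemma from [1] and no external convergence theorem. The table shows what happens to each stage of the earlier arguments.

| Stage | Where it occurs | Here |
|---|---|---|
| Positive definiteness, Sherman–Morrison inversion and two trace estimates | [1, Lemmas 2.1, 3.1, Remark 2.4] | One factorization, Lemma 2.1 |
| Separate proofs of line search termination and of a stepsize bound | [1, Lemmas 3.2, 3.5] | Both follow because short steps are accepted |
| Boundedness of the trial points | [1, Lemma 3.3], [9, Lemma 4.2] | Not needed |
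| A fourth-power estimate giving $\alpha_k\lVert d_k\rVert\to0$ | [1, Lemma 3.3], [9, Lemma 4.2], [10, Lemma 9] | Not needed |
| A further argument for $\liminf\lVert F_k\rVert=0$ | [1, Theorem 3.4] by reference to [4]; [9, Theorem 4.1]; [10, Theorems 1, 2] | Summation of (3.2) |
| New estimates of $\lVert F(z_k)\rVert$ for the rates | [1, Theorems 3.6, 3.8], [9, Theorems 4.2, 4.3] | Substitution in (3.2) |

Most of the saving comes from the bound $\|F(z_k)\|\le(B+L)\|x_k-z_k\|$. The proofs in [1, 9] bound $\|F(z_k)\|$ once by a constant and again by a multiple of the distance to the solutions. Bounding it by the step length cancels one power of $r$ in (3.5), and one estimate then serves all three theorems.

The subsequence arguments in [9, 10] do have an advantage in other settings: once bounds on the directions are given, they need only continuity of $F$. For Algorithm 2.1, Lipschitz continuity is already assumed in [1] and is used there to obtain those bounds, so no generality is lost here.

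## 5 Conclusion

For a solvable problem whose mapping is monotone and Lipschitz continuous on the feasible set and the evaluated points, global convergence of the SCG-type projection method follows from inequality (3.2). Adding a local error bound or strong monotonicity turns the same inequality into a linear rate. The form of the direction enters only through (3.1), so the argument also applies to any other directions that satisfy these two bounds with a fixed $K\ge1$.
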